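\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Spin-Rolling Along a Randomly Wiggled Track: Exponentially Small Spin Steers Every Smooth Ovaloid Except the Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much spin is needed to give a convex body any desired orientation while it rolls without slipping along a prescribed track on a plane. The model is kinematic, the body has a $C^\infty$ boundary, and the space has any dimension at least three. A sphere needs a total spin of at least $\pi$ on every track. We show that no other ovaloid (body of positive curvature) has such an obstruction. Let any route be perturbed by independent random wiggles, which may be arbitrarily small and have a common law of full support. Then, except with probability $Ce^{-cL}$, spins of size $e^{-cL}$ join all pairs of orientations along the first $L$ units of the track. The result extends to smooth convex bodies with flat regions when the wiggle amplitude exceeds the largest distance to the positively curved part. The exponential order is optimal, but the constant $c$ is not explicit. Finally, we find the limiting spin cost on a long straight track. It is positive for ellipsoids and bodies of revolution, so the wiggles cannot be omitted.
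\end{abstract}

\begin{keyword}
spin-rolling \sep convex body on plane \sep controllability \sep underactuated system \sep exponential mixing \sep rigidity
\end{keyword}

\end{frontmatter}

\section{Introduction}

A convex body on a plane is a basic model for a fingertip, a manipulated object or the shell of a rolling robot \cite{Montana,LiCanny,MarigoBicchi}. Its contact state has two components for position and three for orientation. In spin-rolling, the body does not slip but may turn about the contact normal, so these five states are driven by three inputs.

Tafrishi, Svinin and Yamamoto \cite{TSY} sought to treat this system, for the sphere, as a fully actuated one. Their Darboux-frame model holds the path on the plane fixed and varies the path on the sphere. With Hirata, they built a planner for straight paths on this idea \cite{TSYH}. Once the track on the plane is fixed, however, the no-slip condition determines both rolling velocities, and spin is the only input left. The price of choosing the orientation independently of the track is therefore the spin that must be supplied. Physically, this is the motion that torsional friction resists.

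The controllability of pure rolling is well studied \cite{LiCanny,MarigoBicchi,AS,CGK}, but there the track itself is the control. Bounded spin on a straight track gives the Dubins problem on the surface of the body. Its controllability is treated in \cite{CS}, and shortest paths on the sphere in \cite{KDMC}. These results leave open how the cost depends on the shape of the body when other tracks are allowed.

In a chaotic system, one expects a perturbation of size $\varepsilon$ to reach a target in time of order $\log(1/\varepsilon)$. This is the targeting idea of Shinbrot, Ott, Grebogi and Yorke \cite{SOGY}. Straight rolling is often not chaotic, and for an ellipsoid it is integrable. For Brownian tracks, Carverhill and Elworthy studied the Lyapunov exponents of the rolling flow \cite{CE}. Exponential mixing of general random flows is known under nondegeneracy assumptions on the motion of pairs of points and of tangent directions \cite{DKK,BCG}. The closest method to ours is that of DeWitt and Dolgopyat \cite{DD}. For independent, identically distributed volume-preserving maps, they use pseudodifferential operators to deduce exponential mixing from the average expansion of covectors and an ergodicity assumption. Such criteria do not say which shapes mix. Dolgopyat and Krikorian proved a related rigidity theorem for random maps close to rotations \cite{DK}.

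In this paper, we prove that the sphere is the only exceptional ovaloid. Every other one is steered by exponentially small spin along almost every small random perturbation of any given route (Theorem~\ref{thm:main}). No genericity, analyticity or closeness to the sphere is assumed. The main new ingredient is a rigidity statement: if rolling around small loops preserves a probability measure on the directions of covectors, then the body is round. We combine it with a mixing criterion of the same kind as in \cite{DD}. We prove that criterion directly, because our maps are not identically distributed. Its passage from almost invariant operators to invariant states is borrowed from the theory of amenable representations \cite{Bekka}. We also determine the limiting cost on the straight track for every smooth convex body (Theorem~\ref{thm:straight}).

Section~2 sets up the kinematic model and gives the lower bounds. Section~3 establishes controllability with small spin, and Section~4 draws conclusions. The appendices contain two lemmas on loops, the curvature computation and the proof for the straight track.

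\section{Kinematic Model of Spin-Rolling Along a Prescribed Track}

We first write the contact kinematics in a moving frame and define the spin cost. We then bound the cost from below and linearize the model.

Let $M\subset\R^{n+1}$, $n\ge2$, be the $C^\infty$ boundary of a compact convex body. The physical case is $n=2$. Its shape operator $S$ is positive definite on a nonempty open set $M_+$, and $M$ is an \emph{ovaloid} if $M_+=M$. Using intrinsic distance, put
\[
r(M)=\max_{p\in M}\dist(p,M_+).
\]
Thus $r(M)=0$ for ovaloids.

An \emph{orientation} is a positive orthonormal frame $q:\R^n\to T_pM$. It records the contact point $p$ and the tangent directions that lie along the axes of the plane $\R^n$. Orientations form a compact connected manifold $Q$ of dimension $d=n(n+1)/2$. For an ovaloid, the Gauss map identifies $Q$ with $SO(n+1)$.

For $v\in\R^n$, let $H_v$ be the vector field on $Q$ that transports $q$ parallel to itself with velocity $qv$. For $A\in\so(n)$, let $V_A$ generate $q\mapsto qe^{tA}$. We write $H_i=H_{e_i}$, $v\wedge w=vw^T-wv^T$, $E_{ij}=e_i\wedge e_j$ and $\langle A,B\rangle=\frac12\tr A^TB$. The structure equations and the Gauss equation \cite{KN} are
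\begin{equation}\label{eq:brackets}
[V_A,V_B]=V_{[A,B]},\quad [V_A,H_v]=H_{Av},\quad [H_v,H_w]=-V_{R(v\wedge w)},\quad R(A)=SAS,
\end{equation}
where $S$ and the symmetric curvature operator $R=R_q$ are expressed in the frame $q$. We give $Q$ the metric in which the $H_i$ and the $V_{E_{ij}}$, $i<j$, are orthonormal, and we normalize its volume measure to have mass one. By \eqref{eq:brackets}, all $H_v$ and $V_A$ are divergence free.

A \emph{track} is a Lipschitz curve $x(t)$ in $\R^n$, and a \emph{spin} is a bounded measurable function $u(t)\in\so(n)$. Rolling without slipping along $x$ is described by
\begin{equation}\label{eq:model}
\dot q=H_{\dot x(t)}(q)+V_{u(t)}(q).
\end{equation}
For $u=0$, a finite track $x$ gives a volume-preserving \emph{rolling map} $\varphi_x$ of $Q$. On tracks with a common Lipschitz bound, $x\mapsto\varphi_x$ is continuous from the uniform topology to the $C^\infty$ topology. This is the usual continuity of control-affine systems under weak convergence of the inputs, applied to the variational equations.

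\begin{defn}
The \emph{spin cost} of the track $x$ on $[0,L]$ is
\[
\tau(x,L)=\sup_{q_0,q_1\in Q}\ \inf\Big\{\int_0^L|u|\,dt:\ \text{$u$ steers \eqref{eq:model} from $q(0)=q_0$ to $q(L)=q_1$}\Big\},
\]
where $\inf\emptyset=\infty$.
\end{defn}

\begin{rem}
For $n=2$, Eq.~\eqref{eq:model} is the Montana model \cite{Montana} with the plane states prescribed. In arc length, $u$ is the difference between the geodesic curvatures of the two contact curves, up to sign. It plays the role of the virtual-surface input $\alpha_s$ in \cite{TSY}.
\end{rem}

\begin{prop}\label{prop:lower}
There is $C_0=C_0(M)$ such that $\tau(x,L)\ge\operatorname{diam}(Q)\,e^{-C_0\ell}$ for every track of length $\ell$. If $M$ is a round sphere, then $\tau(x,L)\ge\pi$ for every track.
\end{prop}

\begin{proof}
Let $\varphi_t$ be the rolling map of $x|_{[0,t]}$. Gronwall's inequality gives $\|D\varphi_t^{-1}\|\le e^{C_0\ell}$. Hence the curve $\varphi_t^{-1}q(t)$, which joins $q_0$ to $\varphi_L^{-1}q_1$, has length at most $e^{C_0\ell}\int|u|$. This proves the first bound.

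The cost is invariant under scaling, so a sphere may be given radius one. Then $R$ is the identity and \eqref{eq:brackets} are the relations of $\so(n+1)$. The metric on $Q=SO(n+1)$ is bi-invariant, so each $\varphi_t$ is an isometry. A half-turn is at distance $\pi$ from the identity.
\end{proof}

To linearize the model, describe a covector $\lambda\in T^*Q$ by $m\in\so(n)$ and $h\in\R^n$, where $\lambda(V_A)=\langle m,A\rangle$ and $\lambda(H_v)=\langle h,v\rangle$. A covector carried by the flow of a field $X$ satisfies $\frac{d}{dt}\lambda(Y)=\lambda([X,Y])$. Along \eqref{eq:model}, this gives
\begin{equation}\label{eq:covector}
\dot m=\dot x\wedge h-[u,m],\qquad \dot h=R(m)\dot x-uh .
\end{equation}
For $u=0$, this is the dual of Kostant's Killing transport \cite{Kostant}. We call a spin \emph{regular} if the endpoint map $u\mapsto q(L)$ is a submersion there, for every initial orientation.

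\begin{prop}\label{prop:regular}
The zero spin is regular on every track that is not contained in a line. On the straight track $x(t)=te_1$, a spin is regular unless $ue_1=0$ almost everywhere.
\end{prop}

\begin{proof}
A nonzero covector that annihilates the image of the differential gives a solution of \eqref{eq:covector} with $m\equiv0$ and $h\ne0$. Then $\dot x\wedge h=0$ and $\dot h=-uh$. If $u=0$, then $h$ is constant and the track lies on a line parallel to it. If $\dot x=e_1$, then $h$ is a multiple of $e_1$ of constant length, so $ue_1=0$.
\end{proof}

\section{Controllability with Exponentially Small Spin}

We now specify the tracks and state the main result.

\begin{defn}\label{def:track}
For $\delta>0$, let $\mathcal W_\delta$ be the set of $\delta$-Lipschitz curves $\eta:[0,1]\to\R^n$ with $\eta(0)=\eta(1)=0$. It is compact in the uniform norm. A \emph{wiggle law} is a probability measure whose support is all of $\mathcal W_\delta$. A \emph{route} is any $1$-Lipschitz curve $x_0:[0,\infty)\to\R^n$. The \emph{wiggled track} is
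\[
x(t)=x_0(t)+\eta_j(t-j),\qquad j\le t\le j+1,
\]
where $\eta_0,\eta_1,\dots$ are drawn independently from the wiggle law.
\end{defn}

The wiggled track stays within $\delta/2$ of the route and meets it at all integer times. The law need not have a density. For instance, it may be carried by a countable dense set of smooth wiggles that vanish near both ends.

\begin{thm}\label{thm:main}
Let $M\subset\R^{n+1}$, $n\ge2$, be the $C^\infty$ boundary of a compact convex body other than a ball. Fix a wiggle law with $\delta>2r(M)$; for an ovaloid, any $\delta>0$ is allowed. There are $c,C>0$, depending only on $M$ and the law, such that the following holds for every route and every integer $L\ge1$.

With probability at least $1-Ce^{-cL}$, every $q_0\in Q$ can be steered to every $q_1\in Q$ along the wiggled track on $[0,L]$ by a smooth spin that satisfies $\sup|u|\le e^{-cL}$ and vanishes outside two unit intervals.
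\end{thm}

The spin is chosen with knowledge of the track, and one track serves all pairs $(q_0,q_1)$. By Proposition~\ref{prop:lower} and the Borel--Cantelli lemma, almost every wiggled track satisfies
\[
\operatorname{diam}(Q)\,e^{-C_0(1+\delta)L}\le\tau(x,L)\le 2e^{-cL}\qquad\text{for all large integers } L .
\]

The sphere is singled out by the next proposition, which is proved in \ref{app:rigidity}. Let $\mathfrak J$ be the real span of the iterated brackets, of length at least two, of the fields $H_v$. Let $S^*Q$ be the bundle of rays in $T^*Q$. Diffeomorphisms of $Q$ act on it by their cotangent lifts.

\begin{prop}\label{prop:rigid}
Suppose that, for every $q\in Q$, some probability measure on $S_q^*Q$ is preserved by the flows of all fields in $\mathfrak J$ that vanish at $q$. Then $M$ is a round sphere.
\end{prop}

We turn this into a contraction estimate. Let $L^2_0(Q)$ be the space of complex $L^2$ functions of mean zero, and let $U_yf=f\circ\varphi_y^{-1}$. For a $1$-Lipschitz curve $y:[0,1]\to\R^n$, define
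\[
P_yK=\E\big[U_{y+\eta}KU_{y+\eta}^*\big]
\]
on the Hilbert--Schmidt operators $K$ of $L^2_0(Q)$. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for the trace norm.

\begin{prop}\label{prop:gap}
Under the assumptions of Theorem~\ref{thm:main}, there is $\theta\in(0,1)$ such that $\|P_yK\|_2\le\theta\|K\|_2$ for all such $y$ and $K$.
\end{prop}

\begin{proof}
We use the following standard facts \cite{AtiyahSinger}. The norm closure $\mathcal A$ of the classical pseudodifferential operators of order zero on $L^2(Q)$ is a separable unital $C^*$-algebra. The principal symbol $X\mapsto\sigma_X$ maps it onto $C(S^*Q)$, and its kernel is the ideal of compact operators. Conjugation by a diffeomorphism preserves $\mathcal A$ and acts on symbols by the cotangent lift. For fixed $X\in\mathcal A$, the conjugate depends continuously in norm on the diffeomorphism, in the $C^\infty$ topology.

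\emph{Step 1: a limiting state.} Suppose the claim fails. Then there are $y_k$ and $K_k$ with $\|K_k\|_2=1$ such that $K_k'=P_{y_k}K_k$ has norm tending to one. We may assume that $y_k(0)=0$ and that $y_k\to y$ uniformly. We have
\[
\E\|U_{y_k+\eta}K_kU_{y_k+\eta}^*-K_k'\|_2^2=1-\|K_k'\|_2^2\to0 .
\]
Put $T_k=K_kK_k^*$ and $T_k'=K_k'K_k'^*$, extended by zero on constants. Since $\|KK^*-K'K'^*\|_1\le(\|K\|_2+\|K'\|_2)\|K-K'\|_2$, we obtain
\begin{equation}\label{eq:trace}
\E\|U_{y_k+\eta}T_kU_{y_k+\eta}^*-T_k'\|_1\to0 .
\end{equation}
Along a subsequence, $\tr(T_kX)\to\omega(X)$ and $\tr(T_k'X)\to\omega'(X)$ for all $X\in\mathcal A$, where $\omega$ and $\omega'$ are states. For each $X$, Eq.~\eqref{eq:trace} and dominated convergence give
\begin{equation}\label{eq:state}
\omega(U_{y+\eta}^*XU_{y+\eta})=\omega'(X)
\end{equation}
for almost every $\eta$. By continuity and full support, this holds for every $\eta\in\mathcal W_\delta$.

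The restriction of $\omega$ to the compact operators is given by a positive trace-class operator $T$. The remainder is a positive functional of the symbol. So there is a unique decomposition
\[
\omega(X)=\tr(TX)+\int\sigma_X\,d\mu,\qquad \tr T+\mu(S^*Q)=1,
\]
and $T$ vanishes on constants. By uniqueness and \eqref{eq:state}, neither $U_{y+\eta}TU_{y+\eta}^*$ nor $(\varphi_{y+\eta})_*\mu$ depends on $\eta$.

Let $\Gamma$ be the group of rolling maps of polygonal loops based at $0$ in the open ball of radius $\delta/2$ about $0$. Apply Lemma~\ref{lem:transport} of \ref{app:loops} to $\mu$ and to the integral kernel of $T$. After both are transported along $y|_{[0,1/2]}$, they are invariant under $\Gamma$ and under the flows of $\mathfrak J$.

\emph{Step 2: an invariant measure in either case.} Suppose that $\mu=0$. Then $T$ has a positive eigenvalue. The real and imaginary parts of its eigenfunctions span a nonzero finite-dimensional invariant space $F$ of real functions of mean zero.

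Lemma~\ref{lem:loops} gives a smooth family $\gamma_a\in\Gamma$, with $\gamma_0=\mathrm{id}$, such that $a\mapsto\gamma_a(q)$ is a submersion for every $q$. Let $\chi$ be a smooth probability density supported near $a=0$. The operator $f\mapsto\int\chi(a)\,f\circ\gamma_a\,da$ has a smooth kernel and preserves $F$. If the support of $\chi$ is small, it is invertible on $F$. Hence $F$ consists of smooth functions.

Take the product of the volume on $Q$ and the uniform measure on the $L^2$ unit sphere of $F$. Restrict it to $\{(q,f):df(q)\ne0\}$, and push it forward by the map that sends $(q,f)$ to the ray of $df(q)$. The result is nonzero and invariant. In either case, therefore, there is a probability measure on $S^*Q$ invariant under $\Gamma$ and the flows of $\mathfrak J$. We again call it $\mu$.

\emph{Step 3: measures on the fibers.} We have $\mu=\int\chi(a)\,(\gamma_a)_*\mu\,da$. Integration along the fibers of the submersions $a\mapsto\gamma_a(q)$ shows that, for each $f\in C(S^*Q)$, the projection of $f\mu$ to $Q$ has a continuous density. Thus $\mu=\int\mu_q\,dq$ for a weakly continuous family of measures $\mu_q$ on the fibers $S_q^*Q$.

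A continuous family with this property is unique. It is therefore equivariant under every volume-preserving diffeomorphism that preserves $\mu$. Since $\Gamma$ is transitive by Lemma~\ref{lem:loops}, each $\mu_q$ has mass one. The fields in $\mathfrak J$ are divergence free, so those that vanish at $q$ preserve $\mu_q$. Proposition~\ref{prop:rigid} now makes $M$ a sphere, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For integers $s<t$, let $\varphi_{s,t}$ be the rolling map of $x|_{[s,t]}$. Apply Proposition~\ref{prop:gap} repeatedly to $K=\langle\cdot,f\rangle f$. Independence gives
\[
\E\,|\langle f\circ\varphi_{s,t}^{-1},g\rangle|^2\le\theta^{t-s}\|f\|^2\|g\|^2,\qquad f,g\in L^2_0(Q).
\]
Take $f=1_{B_1}-|B_1|$ and $g=1_{B_2}-|B_2|$, where $B_1$ and $B_2$ are balls in $Q$. If $\varphi_{s,t}(B_1)$ misses $B_2$, the inner product equals $-|B_1||B_2|$. This event therefore has probability at most $\theta^{t-s}/(|B_1||B_2|)$.

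Put $\varepsilon=\theta^{L/(24d)}$. An $\varepsilon$-net gives $O(\varepsilon^{-d})$ balls of radius $\varepsilon$, with volumes of order $\varepsilon^d$, such that every ball of radius $2\varepsilon$ contains one of them. Sum over all pairs of these balls and all pairs of times. Except with probability $O(L^2\theta^{L/3}\varepsilon^{-4d})=O(L^2\theta^{L/6})$, we have
\begin{equation}\label{eq:meet}
\varphi_{s,t}(B_1)\cap B_2\ne\emptyset
\end{equation}
for all balls $B_1,B_2$ of radius $2\varepsilon$ and all integers $0\le s<t\le L$ with $t-s\ge L/3$.

It remains to use the spin to enter and leave such balls. Define the width of a unit piece of track as the least radius of a tube around a line that contains it. The width is continuous in the uniform norm. For each piece of route, some wiggle makes it positive. By compactness and full support, there are $w_0,p_0>0$, independent of the route, such that each piece of the wiggled track has width at least $w_0$ with probability at least $p_0$. Call such a piece good.

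Up to translation, the good pieces form a compact set, and the zero spin is regular on each of them by Proposition~\ref{prop:regular}. Smooth spins supported inside the piece already give a surjective differential. The inverse function theorem and compactness then provide $c_0>0$ with the following property. For every good piece with rolling map $\varphi$, every $q$ and all sufficiently small $b$, such spins with $\sup|u|\le b$ steer $q$ to every point within $c_0b$ of $\varphi(q)$. They also steer every point within $c_0b$ of $\varphi^{-1}(q)$ to $q$. The admissible range of $b$ is uniform.

Except with probability $2(1-p_0)^{\lfloor L/3\rfloor}$, there are good pieces $[s-1,s]\subset[0,L/3]$ and $[t,t+1]\subset[2L/3,L]$. Let $L$ be large and take $b=2\varepsilon/c_0$. Spinning only on the first piece takes $q_0$ to any point of a ball of radius $2\varepsilon$ at time $s$. Spinning only on the second takes any point of another such ball at time $t$ to $q_1$ at time $L$. By \eqref{eq:meet}, pure rolling joins the two balls. This proves the theorem for large $L$ and a suitable $c$. Increasing $C$ covers the remaining $L$.
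\end{proof}

At checkpoints with logarithmic spacing, the body therefore behaves as a fully actuated system. The route sets the positions, and an arbitrarily small total spin sets all the orientations.

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, let $0<\varepsilon<1$, $L_0=0$ and $L_j=L_{j-1}+\lceil c^{-1}\log(j^2/\varepsilon)\rceil$. For every route, the wiggled track has the following property with probability at least $1-2C\varepsilon$. For every sequence $q_0,q_1,\dots$ in $Q$, there is a smooth spin with $\int_0^\infty|u|\le4\varepsilon$ such that the body has position $x_0(L_j)$ and orientation $q_j$ at each time $L_j$.
\end{cor}

\begin{proof}
Apply the theorem on each interval $[L_{j-1},L_j]$, and use $\sum_j\varepsilon/j^2<2\varepsilon$.
\end{proof}

\begin{rem}
For a nonspherical ovaloid, the spin can be replaced by two exponentially short loops, inserted at the ends of the track. The proof of Lemma~\ref{lem:loops} shows that pure rolling is bracket generating of step three. By the ball-box theorem \cite{Montgomery}, loops of length $O(\varepsilon^{1/3})$ then reach every orientation within distance $2\varepsilon$. Now use \eqref{eq:meet} with $s=0$ and $t=L$.
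\end{rem}

\begin{exmp}
The factor $2$ in the condition $\delta>2r(M)$ cannot be lowered. Let $M\subset\R^3$ be a smooth capsule, made of a cylindrical band of half-width $b$ and two positively curved open caps. Then $r(M)=b$. Take the route $te_1$ and $\delta<2b$, and start in the middle of the band with the axis along $e_2$. While the contact stays in the band, the axis turns by at most $\int|u|$. The axial displacement of the contact point is thus at most $\delta/2+(1+\delta)L\int|u|$. Reaching a cap requires $\int|u|\ge(b-\delta/2)/((1+\delta)L)$, which is not exponentially small.
\end{exmp}

Finally, we consider the straight track used in \cite{TSY,TSYH}. Let $\varphi_t$ be the flow of $H_1$, which for $n=2$ is the geodesic flow of $M$.

\begin{thm}\label{thm:straight}
Let $M$ be the $C^\infty$ boundary of any compact convex body in $\R^{n+1}$, $n\ge2$, and let $x(t)=te_1$. Let $\mathcal F$ be the set of continuous functions $f:Q\to\R$ such that
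\[
|f(\varphi_t(qe^A))-f(\varphi_tq)|\le|A|\qquad\text{for all }t\in\R,\ q\in Q,\ A\in\so(n).
\]
Then $\tau(x,L)$ is nonincreasing in $L$, and
\[
\lim_{L\to\infty}\tau(x,L)=\sup_{f\in\mathcal F}\,(\max f-\min f)<\infty .
\]
\end{thm}

The proof is in \ref{app:straight}. A small multiple of any $C^1$ first integral of the geodesic flow belongs to $\mathcal F$. The integrals of Clairaut and Jacobi therefore make the limit positive for all bodies of revolution and all ellipsoids. So a nonspherical ellipsoid needs a fixed amount of spin on a straight track of any length, but only exponentially small spin once the line is slightly wiggled.

\section{Conclusion}

We measured the cost of assigning the orientation of a spin-rolling body independently of its track. For the sphere, the cost is at least $\pi$ on every track. For every other smooth ovaloid, it decays exponentially along almost every wiggled version of any route. Bodies with flat regions behave in the same way when $\delta>2r(M)$. On a straight track, the limiting cost is determined by the flow of straight rolling, and it is positive for familiar integrable shapes.

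The rate $c$ was obtained by compactness, and we have not determined how it vanishes as the body approaches a sphere or as $\delta\to0$. The steering also requires exact knowledge of the shape, the track and the initial state. Explicit rates and a feedback implementation are left for future work.

\appendix

\section{From Wiggles to Closed Loops}\label{app:loops}

Let $D\subset\R^n$ be the open ball of radius $\delta/2$ about $0$. Recall that $\Gamma$ consists of the rolling maps of polygonal loops in $D$ based at $0$. A small wiggle of a moving track cannot contain a loop, so the following lemma is needed.

\begin{lem}\label{lem:transport}
Let $\nu$ be a finite complex measure on $S^*Q$, or on $Q\times Q$ with the diagonal action. Let $y:[0,1]\to\R^n$ be Lipschitz, and suppose that $(\varphi_{y+\eta})_*\nu$ is the same for all $\eta\in\mathcal W_\delta$. Then the image of $\nu$ under rolling along $y|_{[0,1/2]}$ is invariant under $\Gamma$ and under the flows of $\mathfrak J$.
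\end{lem}

\begin{proof}
We use the same letters for fields on $Q$ and for their lifts. For $|z|<\delta\min(t,1-t)$, choose $\eta$ with $\eta(t)=z$, and let $\nu_{t,z}$ be the image of $\nu$ under rolling along $(y+\eta)|_{[0,t]}$. This does not depend on $\eta$, because two such wiggles can be given the same continuation on $[t,1]$.

For smooth $f$, the functions $G(t,z)=\nu_{t,z}(f)$ and $G_i(t,z)=\nu_{t,z}(H_if)$ are continuous. Each short segment of direction $(1,v)$, $|v|<\delta$, in their domain lies on the graph of a wiggle. Differentiating along these segments gives, in the sense of distributions,
\[
\partial_tG+\sum_iv_i\,\partial_{z_i}G=\sum_i(\dot y_i+v_i)\,G_i .
\]
Subtracting the case $v=0$ yields $\partial_{z_i}G=G_i$. By continuity, this holds classically. Write $\nu_z=\nu_{1/2,z}$ for $z\in D$. Then
\begin{equation}\label{eq:parallel}
\partial_{z_i}\nu_z(f)=\nu_z(H_if).
\end{equation}

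Let $z(s)$ be a polygonal path in $D$ starting at $0$, with rolling maps $\psi_s$. By \eqref{eq:parallel}, $\nu_{z(s)}(f\circ\psi_s^{-1})$ is constant. Hence $\nu_{z(s)}=(\psi_s)_*\nu_0$, and $\nu_0$ is $\Gamma$-invariant.

Equality of mixed derivatives in \eqref{eq:parallel} gives $\nu_z([H_i,H_j]f)=0$. Suppose that $\nu_z(Zf)=0$ for all $z$ and $f$. Then $\nu_z(ZH_if)=0$, and differentiation gives $\nu_z(H_iZf)=0$. So $[H_i,Z]$ has the same property. By induction, every field in $\mathfrak J$ annihilates $\nu_0$, and its flow preserves $\nu_0$.
\end{proof}

\begin{lem}\label{lem:loops}
If $\delta>2r(M)$, then $\Gamma$ is transitive on $Q$. Moreover, there is a smooth family $\gamma_a\in\Gamma$, defined for $a$ near $0$ in a Euclidean space, such that $\gamma_0=\mathrm{id}$ and $a\mapsto\gamma_a(q)$ is a submersion for every $q$.
\end{lem}

\begin{proof}
Pure rolling is generated by the fields $H_i+\partial_{z_i}$ on $Q\times\R^n$. Over $M_+$, the operator $R$ is invertible, so their brackets of length two span all the directions $V_A$. Modulo these directions, $[H_w,V_{R(B)}]=-H_{R(B)w}$. Thus the brackets of length at most three span the whole tangent space there.

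Fix $q$. A straight segment from $0$ in $D$ rolls its contact point into $M_+$. The Chow--Rashevskii theorem, in the form given by its usual proof \cite{AS}, provides a smooth family of short polygonal continuations whose endpoint map into $Q\times D$ is a submersion at some parameter $a_0$. Close each path by a straight segment to $0$. Closing defines a submersion $Q\times D\to Q$. So we obtain $g_a\in\Gamma$ for which $a\mapsto g_a(q)$ is a submersion at $a_0$.

The family $g_{a_0}^{-1}g_{a_0+a}$ passes through the identity and is submersive at all points near $q$. Hence all orbits are open, and $\Gamma$ is transitive because $Q$ is connected. By compactness, a product of finitely many such families is submersive at every point.
\end{proof}

\section{Curvature Rigidity of the Sphere}\label{app:rigidity}

Here we prove Proposition~\ref{prop:rigid}. Let $\mathfrak L$ be the Lie algebra generated by all $H_v$ and $V_A$. By \eqref{eq:brackets}, $\mathfrak J$ is an ideal of $\mathfrak L$, and $\mathfrak L/\mathfrak J$ is a quotient of the Euclidean algebra $\so(n)\ltimes\R^n$.

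If a field $Z$ vanishes at $q$, its flow acts linearly on $T_q^*Q$, with generator $Z^\sharp$ given by $(Z^\sharp\lambda)(Y)=\lambda([Z,Y])$. Let $\mathfrak g_q$ and $\mathfrak j_q$ be the Lie algebras of these generators for $Z\in\mathfrak L$ and $Z\in\mathfrak J$, respectively. Call a nonzero subspace $W\subset T_q^*Q$ \emph{conformal} if it is $\mathfrak g_q$-invariant and has an inner product for which each element of $\mathfrak g_q$ acts as a scalar plus a skew operator.

\medskip\noindent\emph{Step 1: conformal subspaces exist.}
Let $G$ be the simply connected group of $\mathfrak g_q$, and let $J$ be the closed connected normal subgroup corresponding to $\mathfrak j_q$. The Lie algebra of $G/J$ is a subquotient of the Euclidean algebra. So $G/J$ is a compact extension of a solvable group. Such a group is amenable, which means that it fixes a point in every nonempty compact convex set on which it acts continuously and affinely \cite[Section 4.1]{Zimmer}. Apply this to the $J$-invariant probability measures on the projective space of $T_q^*Q$, which exist by hypothesis. We obtain a $G$-invariant measure.

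Consider the subspaces of least dimension that have positive mass. Distinct ones intersect in mass zero, so finitely many of them have the largest mass. Since $G$ is connected, it preserves each of these. Let $W$ be one of them. By Furstenberg's lemma, a probability measure on $\mathbb P(W)$ that gives no mass to proper subspaces has compact stabilizer in $PGL(W)$; see \cite{Furstenberg} and \cite[Section 3.2]{Zimmer}. Hence $W$ is conformal.

Let $\mathfrak m\subset\so(n)$ be the image of $W$ under $(m,h)\mapsto m$. We claim that, for a dense set of $q$, some conformal subspace has $\mathfrak m\ne0$. The dimension of the space of $1$-jets at $q$ of fields in $\mathfrak L$ is lower semicontinuous. So these spaces form a vector bundle near each point of an open dense set. Since $[H_v,\mathfrak L]\subset\mathfrak L$, the flow of $H_v$ preserves this bundle for short times. It therefore carries $\mathfrak g_q$ to $\mathfrak g_{q(t)}$, and conformal subspaces to conformal subspaces.

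If $\mathfrak m=0$ at such a point, take a nonzero $(0,h)\in W$ and a vector $v$ with $v\wedge h\ne0$. By \eqref{eq:covector}, the transported covector has $m\ne0$ for small $t\ne0$. This proves the claim. In Steps 2 and 3, we fix $q$ and $W$ with $\mathfrak m\ne0$.

\medskip\noindent\emph{Step 2: identities for the curvature.}
For $B\in\so(n)$, consider $Z_B=V_{R(B)}-V_{R_q(B)}$. The first term has a variable coefficient and lies in $\mathfrak J$ by \eqref{eq:brackets}. The second has its coefficient frozen at $q$. So $Z_B\in\mathfrak L$ vanishes at $q$, and
\[
(Z_B^\sharp\lambda)(Y)=-\langle m,(YR)B\rangle ,
\]
where $YR$ is the derivative of the operator-valued function $R$ along $Y$. Rotating the frame gives $(V_AR)B=R[A,B]-[A,RB]$. Hence $Z_B^\sharp(m,h)=(\tilde m,\tilde h)$, where
\begin{equation}\label{eq:isotropy}
\tilde m=N_Bm:=[RB,m]+[Rm,B],\qquad \langle\tilde h,w\rangle=-\langle m,(H_wR)B\rangle .
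\end{equation}
In particular, $Z_B^\sharp$ vanishes on $W_0=W\cap\{m=0\}$. So $N_B$ preserves $\mathfrak m\cong W/W_0$. For the quotient inner product $(\cdot,\cdot)$, it acts there as a scalar $\alpha(B)$ plus a skew operator.

For $m,m'\in\mathfrak m$, we have $N_mm'=N_{m'}m$. Combine this symmetry with the cyclic permutations of
\[
(N_mm',m'')+(m',N_mm'')=2\alpha(m)(m',m'').
\]
As in the Koszul formula, we get
\[
N_mm'=\alpha(m)m'+\alpha(m')m-(m,m')\,a,
\]
where $a\in\mathfrak m$ represents $\alpha|_{\mathfrak m}$. Thus $N_aa=(a,a)a$. On the other hand, $\langle N_aa,a\rangle=2\langle[Ra,a],a\rangle=0$. It follows that $a=0$, and so $N_mm'=0$ on $\mathfrak m$.

This has two consequences. First, $[Rm,m]=0$ for $m\in\mathfrak m$, and therefore
\begin{equation}\label{eq:skew}
\langle N_Bm,m\rangle=\langle B,[m,Rm]\rangle=0\qquad(B\in\so(n),\ m\in\mathfrak m).
\end{equation}
Second, for $m\in\mathfrak m$, the operator $Z_m^\sharp$ maps $W$ into $W_0$ and vanishes on $W_0$. A nilpotent operator that is a scalar plus a skew operator is zero. By \eqref{eq:isotropy},
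\begin{equation}\label{eq:derivative}
\langle(H_wR)m,m\rangle=0\qquad(w\in\R^n,\ m\in\mathfrak m).
\end{equation}

\medskip\noindent\emph{Step 3: there are only two principal curvatures.}
Let $O$ be the open set of non-umbilic points of $M_+$, and suppose that $q$ lies over $O$. Choose an orthonormal basis of $\R^n$ in which $S=\operatorname{diag}(k_1,\dots,k_n)$. Then $RE_{ij}=k_ik_jE_{ij}$. For $N=N_{E_{ij}}$ and $l\notin\{i,j\}$, Eq.~\eqref{eq:isotropy} gives
\begin{equation}\label{eq:blocks}
NE_{jl}=k_j(k_i-k_l)E_{il},\qquad NE_{il}=-k_i(k_j-k_l)E_{jl}.
\end{equation}
The operator $N$ vanishes on the remaining basis vectors. By \eqref{eq:skew}, $e^{tN}m$ is bounded for $t\in\R$ whenever $m\in\mathfrak m$. The same is then true of its component in each block \eqref{eq:blocks}.

If $k_l=k_j\ne k_i$, the block is nilpotent and nonzero, and boundedness forces $m_{jl}=0$. Since the point is not umbilic, $m$ therefore has no entry within an eigenspace of $S$. If $k_l$ lies strictly between $k_i$ and $k_j$, the block has nonzero real eigenvalues, and $m_{il}=m_{jl}=0$. So every nonzero entry of every $m\in\mathfrak m$ joins the smallest principal curvature to the largest.

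Let $m_{jl}\ne0$ be such an entry. If some $k_i$ were strictly between these two values, then $N_{E_{ij}}m\in\mathfrak m$ would have the nonzero $(i,l)$ entry $k_j(k_i-k_l)m_{jl}$. This has just been excluded. Hence there are exactly two principal curvatures $k_-<k_+$, and $\mathfrak m$ lies in the eigenspace of $R$ with eigenvalue $\kappa=k_-k_+$. For $n=2$, this conclusion holds trivially.

The conclusion holds at a dense set of points of $O$. Having three distinct principal curvatures is an open condition, so there are exactly two everywhere on $O$. They are then smooth and have locally constant multiplicities. Extend $m$ to a local section of the $\kappa$-eigenbundle of $R$, differentiate $Rm=\kappa m$, and pair with $m$. This gives $\langle(H_wR)m,m\rangle=(H_w\kappa)|m|^2$. By \eqref{eq:derivative} and density, $\kappa$ is locally constant on $O$.

\medskip\noindent\emph{Step 4: the body is round.}
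We finish with Hilbert's maximum argument. Suppose that $O$ has a component $O'$, on which $k_-k_+=\kappa>0$. At a boundary point of $O'$, the product of the extreme principal curvatures is still $\kappa$. Such a point lies in $M_+$ but not in $O$. It is therefore umbilic, with $k_+=\sqrt\kappa$. Since $k_+>\sqrt\kappa$ on $O'$, the maximum of $k_+$ on the closure is attained at a point $p\in O'$. There $k_-=\kappa/k_+$ is minimal.

Let $e$ and $f$ be unit principal directions at $p$ for $k_+$ and $k_-$, and view $S$ as a bilinear form. The Codazzi and Ricci identities give
\[
(\nabla^2_{f,f}S)(e,e)-(\nabla^2_{e,e}S)(f,f)=\kappa\,(k_+-k_-)>0 .
\]
Extend $e$ and $f$ by parallel transport along geodesics from $p$. Then $S(e,e)$ has a local maximum at $p$ and $S(f,f)$ has a local minimum. So the left side is at most zero, a contradiction.

Thus $O$ is empty and $M_+$ is totally umbilic. On each component of $M_+$, the principal curvature is a positive constant, so the component is also closed. Since $M$ is connected, it is totally umbilic, and hence a round sphere. \qed

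\section{Spin Cost on the Straight Track}\label{app:straight}

Here we prove Theorem~\ref{thm:straight}. The duality between chains and Lipschitz functions is familiar from the theory of strong chain recurrence \cite{FP}. The use of recurrence is a quantitative form of the Poisson stability argument invoked in \cite{TSY}.

The cost is nonincreasing in $L$, because one may first roll without spin. Define a \emph{move} of cost $|A|$ to be a map
\[
p\mapsto\varphi_{-t}\big((\varphi_tp)\,e^A\big),\qquad t\in\R,\ A\in\so(n).
\]
Let $\rho(p,p')$ be the infimum of the total costs of finite chains of moves from $p$ to $p'$, with their times $t$ in any order.

The moves are flows of the fields $(\varphi_{-t})_*V_A$. At each point, the span of these fields contains $V_A$ and their $t$-derivative $[H_1,V_A]=-H_{Ae_1}$. Similarly, the span of their brackets contains $[V_A,H_{Ae_1}]=H_{A^2e_1}$, and hence $H_1$. By the Chow--Rashevskii theorem, $\rho$ is finite and continuous. It is a $\varphi_t$-invariant pseudometric. Each function $\rho(p,\cdot)$ belongs to $\mathcal F$, and each $f\in\mathcal F$ is $1$-Lipschitz for $\rho$. So the supremum in the theorem equals $\Delta=\max\rho$.

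\medskip\noindent\emph{Lower bound.}
Let $u$ steer $q_0$ to $q_1$. Divide $[0,L]$ into short intervals and concentrate the spin of each into one move. As the mesh tends to zero, we obtain chains from $q_0$ of cost at most $\int|u|$ whose endpoints converge to $\varphi_{-L}q_1$. Hence $\rho(q_0,\varphi_{-L}q_1)\le\int|u|$, and $\tau(x,L)\ge\Delta$.

\medskip\noindent\emph{Upper bound.}
The moves must now be put in chronological order, with a single final time for all pairs of orientations. Fix $\varepsilon>0$. Say that $(p,p')$ is \emph{$b$-linked on $[-T,T]$} if a regular spin on this interval, of cost less than $b$, steers $\varphi_{-T}p$ to $\varphi_Tp'$. By the implicit function theorem, this is an open condition on $(p,p')$. It persists when $T$ is increased.

Each move is a limit of short pulses of spin of the same cost. By Proposition~\ref{prop:regular}, an arbitrarily small change makes these pulses regular. Hence, for any nonempty open sets $O,O'\subset Q$, there is a sequence $p_0\in O,\ p_1,\dots,p_k\in O'$ in which $(p_{j-1},p_j)$ is $b_j$-linked and $\sum_jb_j<\Delta+\varepsilon$.

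Next, use a small regular spin on a unit interval. Each $q_0$ has a neighborhood all of whose points can be steered to all points of some nonempty open set $O$, at cost less than $\varepsilon$. Likewise, each $q_1$ has a neighborhood all of whose points can be reached in this way from all points of some nonempty open set $O'$. Choose finite covers of $Q$ by neighborhoods of both kinds. For each resulting pair $(O,O')$, choose one linked sequence, using a common $T$. Let $k_*$ be the largest number of links in these sequences.

Together, the points of all the sequences form one point in a finite power of $Q$. The linking conditions and the conditions at both ends define a nonempty open set $\Omega$ there. The diagonal flow preserves volume. By Poincar\'e recurrence, some point of $\Omega$ returns to $\Omega$ at times $t_1<\dots<t_{k_*+1}$, with $t_1>T$ and with gaps greater than $2T$. Replace the sequences by those of this point.

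Given $q_0$ and $q_1$, take the corresponding sequence. Steer $q_0$ to $p_0$ during $[-1,0]$ and then roll without spin. During $[t_j-T,t_j+T]$, the link at the $j$th return moves the body from the orbit of $p_{j-1}$ to the orbit of $p_j$. At time $t_{k_*+1}$, the body is in $O'$, and one more unit of time takes it to $q_1$. The duration $t_{k_*+1}+2$ is the same for all pairs, and the cost is less than $\Delta+3\varepsilon$. Monotonicity now gives $\lim_{L\to\infty}\tau(x,L)=\Delta$. \qed

\end{document}
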